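# Optimal Curve Privatization under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how one person can release a curve, such as a trajectory, when both privacy and error are measured in the Fréchet distance. Liang, Shu and Yi, who treated the $L^2$ metric, left this case open. We determine the optimal error up to a constant factor, under both geo-privacy (GP) and concentrated geo-privacy (CGP).

Our mechanism is private on all continuous curves and competes with the best piecewise polynomial approximation of its input. For an approximation with $k$ pieces, the added error is of order $k/\varepsilon$ under GP and $\sqrt{k/\rho}$ under CGP, times an explicit logarithmic function of the length. A matching lower bound holds near every piecewise polynomial curve. Thus the square-root advantage of CGP survives even though nearby curves share no coordinates to which noise could be added.

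## 1 Introduction

A user holds a route $q:[0,1]\to\mathbb R^n$ and wants to give its shape to an untrusted analyst. Liang, Shu and Yi [LSY26] showed how to do this under geo-privacy for the $L^2$ metric. That metric compares positions at equal times. Two trips along the same road at different speeds can be far apart, so the analyst may learn where the user lingered.

The Fréchet distance instead minimizes over all timings. A mechanism that is private for it reveals nothing about timing, and a mechanism that is accurate for it reproduces every part of the route in the right order. This case is posed as a direction for future work in [LSY26].

The obvious approach is to simplify the curve to $k$ vertices and perturb them. This is not private, because a tiny change of the input can add a vertex and shift all later indices. The exponential mechanism [MT07] needs no indices, but its error bound is linear in $k$. The benefit of CGP is that error grows only as $\sqrt k$, and this normally comes from adding noise to aligned coordinates. The central question is whether the square root can be attained without an alignment. We show that it can.

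### 1.1 Our Contributions

Fix the dimension $n$ and a degree $m\ge1$. All constants depend only on these two numbers, and $\log$ has base 2. A *spline* with $k$ pieces is a continuous concatenation of $k$ polynomial curves of degree at most $m$, with arbitrary timing. Constant pieces are allowed, and $m=1$ gives polygonal curves. For a spline $p$ with $k$ pieces and length $L$, define

$$
\mathrm{pen}(p)=\frac k\varepsilon\log\Big(2+\frac{\varepsilon L}{k^2}\Big)\ \text{ under GP},\qquad
\mathrm{pen}(p)=\sqrt{\frac k\rho\log\Big(2+\frac{\sqrt\rho\,L}{k^{3/2}}\Big)}\ \text{ under CGP}.
$$

Write $d_F$ for the Fréchet distance and $d_\infty$ for the supremum distance.

**Theorem 1.1.** *There are an $\varepsilon$-GP mechanism and a $\rho$-CGP mechanism with respect to $d_F$, defined on all continuous curves, such that for every curve $q$,*

$$
\mathbb E\,d_F(M(q),q)=O(\mathrm{opt}(q)),\qquad \mathrm{opt}(q):=\inf_{\text{splines }p}\big\{d_F(q,p)+\mathrm{pen}(p)\big\}.
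$$

The mechanisms are given no bound on the number of pieces, the length or the location of the curve.

**Theorem 1.2.** *Let $M$ be $\varepsilon$-GP or $\rho$-CGP, even just with respect to $d_\infty$. For every spline $p$ with $k$ pieces and length $L$, there is a spline $p'$ with $O(k)$ pieces, length at most $L+k\,\mathrm{pen}(p)$ and $d_F(p,p')\le \mathrm{pen}(p)$, such that*

$$
\mathrm{pen}(p')=O(\mathrm{pen}(p))\quad\text{and}\quad \mathbb E\,d_F(M(p'),p')=\Omega(\mathrm{pen}(p)).
$$

Since $d_F\le d_\infty$, privacy for $d_\infty$ is the weaker requirement. So hiding all timing information costs only a constant factor in Fréchet error.

**Corollary 1.3.** *On curves of length at most $L$, the optimal worst-case expected error is $\Theta(\sqrt{L/\varepsilon})$ under GP for $L\ge1/\varepsilon$, and $\Theta((L/\rho)^{1/3})$ under CGP for $L\ge\rho^{-1/2}$.*

The main idea is to replace indices by secret random names. Each visit of the curve to a small ball receives a random label. For two nearby curves, the labels can be coupled so that every clearly delimited visit has the same label on both. The mechanism follows the curve from one named visit to the next by asking low-sensitivity queries. Some parts of a curve have no clearly delimited visit, and queries there are more expensive. We show that such parts contain exponentially many spline pieces, which pay for the extra cost.

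### 1.2 Related Work

GP was introduced in [ABCP13, CABP13] and CGP in [LY23]. The latter releases $k$ indexed points with error about $\sqrt k$. The predictive mechanism of [CPS14] also treats indexed traces, and [GKK+22] aggregates the trajectories of many users in the central model. The closest work is [LSY26], which projects onto a privately selected basis and perturbs the coefficients. That method relies on an inner product. To our knowledge, no optimal GP or CGP mechanism was known for the Fréchet distance.

Alignment is also the obstacle in hashing curves, where the basic scheme of [DS17] loses a factor linear in the number of vertices. Our lower bound combines packing arguments [HT10, BS16] with a variant of the constructions showing that the Fréchet distance has unbounded doubling dimension [DKS16, CDK23].

Three of our tools have precedents:

- Answering many queries without a union bound is due to [SU16, DK20, GKM20]. Lemma 3.3 is the variant we need, and its sequence of thresholds is inspired by [GKM20].
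- Our matching of visits is in the spirit of the stability of persistence diagrams [CEH07].
- Optimizing privately one coordinate at a time, as in Lemma 3.4, appears in [BMNS19].

## 2 Preliminaries

### 2.1 Geo-Privacy

Let $d$ be a pseudometric and $D_\alpha$ the Rényi divergence. A mechanism $M$ is *$\varepsilon$-GP* if $D_\infty(M(q)\|M(q'))\le\varepsilon\, d(q,q')$ for all $q,q'$. It is *$\rho$-CGP* if $D_\alpha(M(q)\|M(q'))\le\alpha\rho\, d(q,q')^2$ for all $q,q'$ and all $\alpha>1$.

We use the following facts from [LY23]. Adding $\mathrm{Lap}(b)$ to a 1-Lipschitz function is $(1/b)$-GP. Every $\varepsilon$-GP mechanism is $(\varepsilon^2/2)$-CGP. Under adaptive composition, the parameters of either notion add.

We also use that $e^{(\alpha-1)D_\alpha}$ is jointly convex, that $D_\alpha$ is lower semicontinuous in total variation, and that $\mathrm{KL}\le D_\alpha$ for $\alpha>1$ (see [EH14]).

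To treat both notions together, put $(r_0,\omega)=(1/\varepsilon,1)$ under GP and $(r_0,\omega)=(\rho^{-1/2},2)$ under CGP. The privacy budget is then $r_0^{-\omega}$. Since $\mathrm{pen}(p)\ge r_0k^{1/\omega}$,

$$
r\ge\mathrm{pen}(p)\quad\Longrightarrow\quad k\log\big(2+L/(kr)\big)\le(\mathrm{pen}(p)/r_0)^\omega. \tag{1}
$$

### 2.2 On the Fréchet Metric

A *curve* is a continuous map $q:[0,1]\to\mathbb R^n$. Its Fréchet distance from $q'$ is $d_F(q,q')=\inf_\phi d_\infty(q,q'\circ\phi)$, over increasing homeomorphisms $\phi$. Allowing either curve to pause gives the same infimum. Changing the norm affects only the constants in our results, so **all proofs use the $\ell_1$ norm on $\mathbb R^n$**.

An *arc* is a polynomial curve of degree at most $m$ whose coordinates are all monotone. Distances add along an arc. A spline with $k$ pieces splits into $O(k)$ arcs, and we call the times where they meet its *knots*.

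For a closed interval $I$, let $\mathrm{dev}\,I=\inf_{\text{arcs }h}d_F(q|_I,h)$. This is monotone under inclusion. For $u_1\le u_2\le u_3$ in $I$,

$$
\|q(u_1)-q(u_2)\|+\|q(u_2)-q(u_3)\|\le\|q(u_1)-q(u_3)\|+6\,\mathrm{dev}\,I. \tag{2}
$$

If $d_\infty(q,p)\le1$ and the interior of $I$ has no knot of $p$, then $\mathrm{dev}\,I\le1$.

We write $\wedge$ and $\vee$ for minimum and maximum, and $\langle x\rangle=(x\vee0)\wedge1$.

## 3 Stable Queries

### 3.1 Naming parts of a curve

For a point $g$ of the grid $\frac1n\mathbb Z^n$, let $f(t)=\|q(t)-g\|$. Let $F(s,t)$ be the maximum of $f$ on the closed interval between $s$ and $t$.

A *type* $\kappa$ consists of a center $g$, a *level* $\ell\ge1$ and an index $\iota\in\{1,\dots,\ell\}$. It has radii

$$
a=1+\frac{2\iota-1}{2\ell}\in(1,2),\qquad b=10-a\in(8,9).
$$

A *visit* of type $\kappa$ is a component of $\{f<b\}$ that contains a time with $f<a$. There are finitely many, by uniform continuity. The *margin* at time $t$ is

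$$
\mu_\kappa(t)=(a-f(t))\wedge\min_s\big[(f(s)-a)\vee|F(s,t)-b|\big].
$$

A positive margin means that $t$ lies in a visit which small perturbations cannot destroy, split or merge with another.

Give the visits independent uniform labels from a finite set. Let $\mu_{\kappa,w}(t)=\mu_\kappa(t)\vee0$ if $t$ lies in a visit labelled $w$, and let it be $0$ otherwise. Define the *marker*

$$
M_\kappa(t)=\max_u\ \langle2\ell\mu_\kappa(u)\rangle\wedge\langle10-F(u,t)\rangle,
$$

and define $M_{\kappa,w}$ in the same way from $\mu_{\kappa,w}$. All these functions are continuous.

**Lemma 3.1.** *If $d_\infty(q,q')\le\eta$, the labels of $q$ and $q'$ can be coupled so that $|M_{\kappa,w}(t)-M'_{\kappa,w}(t)|\le2\ell\eta$ for all $w$ and $t$.*

*Proof.* Clearly $|\mu_\kappa-\mu'_\kappa|\le\eta$. Let $U$ be the set of times at which one of the two margins exceeds $\eta$. Both margins are positive on $U$, so each time in $U$ lies in a visit of each curve.

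Take $s,t\in U$, say with $\mu_\kappa(t)>\eta$. Since $f(s)<a$, we have $|F(s,t)-b|>\eta$. Hence $F(s,t)<b$ if and only if $F'(s,t)<b$. So the visits of the two curves induce the same partition of $U$.

Give corresponding visits the same label, and label the other visits independently. On $U$ we get $|\mu_{\kappa,w}-\mu'_{\kappa,w}|\le\eta$. Outside $U$, both values lie in $[0,\eta]$. The claim follows. ∎

Markers of high level are more sensitive. The next lemma shows that they are rarely needed.

**Lemma 3.2.** *Let $p$ be a spline with $d_\infty(q,p)\le1$.*

1. *An interval containing $K$ knots contains at most $K+1$ visits of any one type.*
2. *Let $\|q(t)-g\|\le1$, and suppose $M_\kappa(t)<1$ for all types with center $g$ and level $\ell$. Then the component $I$ of $\{f<9\}$ containing $t$ contains at least $2^\ell-1$ knots.*

*Proof.* Suppose $f\le2$ at two times and $f\ge8$ somewhere between them. Then (2) gives $12\le4+6\,\mathrm{dev}$, so a knot lies strictly between the two times. This proves part 1.

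For part 2, put $a_\iota=1+\iota/\ell$ and $b_\iota=9-\iota/\ell$. Let $\mathcal I_\iota$ be the set of components of $\{f<b_\iota\}$ inside $I$ that contain a time with $f\le a_\iota$. Then $\mathcal I_0=\{I\}$.

Take $J\in\mathcal I_{\iota-1}$ and $u\in J$ with $f(u)\le a_{\iota-1}$, and let $\kappa$ have index $\iota$. Since $F(u,t)<9$ and $M_\kappa(t)<1$, we have $\mu_\kappa(u)<1/(2\ell)\le a-f(u)$. So some $s$ satisfies

$$
f(s)<a_\iota\quad\text{and}\quad b_\iota<F(s,u)<b_{\iota-1}.
$$

Thus $s$ and $u$ lie in different members of $\mathcal I_\iota$, both inside $J$. It follows that $|\mathcal I_\ell|\ge2^\ell$, and the first paragraph supplies the knots. ∎

### 3.2 Answering the queries

We use countably many independent families of labels, and couple each by Lemma 3.1. A number or a function of time, computed from $q$ and the labels, is *$S$-stable* if under this coupling it always changes by at most $S\,d_\infty(q,q')$. Markers of level $\ell$ are $2\ell$-stable. Suprema, infima, clipping and $x\mapsto1-x$ preserve $S$-stability, however deeply they are nested.

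A *query* is an $S$-stable number together with a tolerance $\tau\le S$. Its *price* is $(S/\tau)^4$. The formula of a query, $S$ and $\tau$ may all depend on earlier answers. The next two lemmas are proved in Appendix A.

**Lemma 3.3.** *For every integer $Q\ge1$ there is a random $Z\in\mathbb R^Q$ with $\Pr[\|Z\|_\infty\le1]\ge0.99$ and the following property. Suppose an algorithm sees $q$ only through queries, and their total price is at most $Q$ on every sequence of answers. Answer its $i$th query $G_i$ by $G_i+\tau_iZ_i$, with $Z$ independent of the labels. Then the algorithm is $O(Q)$-GP and $O(Q)$-CGP with respect to $d_\infty$.*

To *test $G$ on $(\theta,\theta')$*, query it with tolerance $(\theta'-\theta)/3$ and say *yes* if the answer exceeds $(\theta+\theta')/2$. If the answer is within tolerance, *yes* implies $G>\theta$ and *no* implies $G<\theta'$. The default interval is $(0,1)$.

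### 3.3 Fitting one arc

Identify polynomial curves with their coefficient vectors. A *box* is a product of closed intervals in this space.

**Lemma 3.4.** *For every constant $c$ there is a constant $\Lambda$ with the following property. Let $h^*$ be an unknown arc lying within distance $x\ge2$ of a known point. Suppose an oracle, given a box $\mathcal H$, returns*

$$
\Lambda\wedge\inf\{d_F(h,h^*):h\in\mathcal H\text{ is an arc}\}
$$

*with additive error at most $c$. Then $O(\log x)$ calls suffice to find a polynomial curve $\tilde h$ with $d_F(\tilde h,h^*)=O(1)$.*

## 4 Privatization of Curves

### 4.1 Tracing at a fixed scale

The algorithm keeps its place on the curve with *pointers*. Pointer $j$ has a center $y_j$, a level $\ell_j$ and a continuous function $P_j:[0,1]\to[0,1]$. The algorithm knows only the formula for $P_j$, which it uses inside later queries.

The pointer is *valid* if there are times $s_j\le t_j$ such that

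$$
P_j=0\text{ on }[0,s_j),\qquad \|q-y_j\|\le11\text{ on }[s_j,t_j],\qquad P_j=1\text{ on }[t_j,1].
$$

For $x\ge12$, let $T_j(x)$ be the first time after $t_j$ at which $\|q-y_j\|=x$, or $\infty$ if there is none. This time is not stable, so the algorithm uses

$$
A_{j,x}(t)=\max_{u\le t}\ P_j(u)\wedge\langle\|q(u)-y_j\|-x\rangle
$$

instead. For a valid pointer,

$$
A_{j,x}(t)=0\text{ for }t\le T_j(x),\qquad A_{j,x}(t)=1\text{ for }t\ge T_j(x+1). \tag{3}
$$

**Algorithm 1 (Trace).** Query the coordinates of $q(0)$ with tolerance $1/n$ to obtain $y_0$. Put $\ell_0=1$, $P_0\equiv1$ and $\vartheta_i=1-\frac1{3i}$. Step $j=0,1,\dots$ has six parts.

1. *Stop.* Test $A_{j,100}(1)$. On *no*, set $N=j$ and output the curve running through $y_0,\tilde h_0,y_1,\dots,\tilde h_{N-1},y_N$, with the gaps filled by segments.

2. *Radius.* Accept $100$ without a test. An integer $x>100$ is rejected if the test of
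$$
(1-A_{j,x}(1))\ \vee\ \sup_{u\le u'}\big[P_j(u)\wedge(1-A_{j,x}(u'))\wedge\langle\mathrm{dev}[u,u']-1\rangle\big]
$$
says *yes*, and accepted otherwise. By doubling and then bisecting, find an accepted $x_j\ge100$ such that $x_j+1$ is rejected. Put
$$
E=P_j\wedge(1-A_{j,12}),\qquad B=A_{j,x_j-2}\wedge(1-A_{j,x_j-1}).
$$

3. *Fit.* Obtain $\tilde h_j$ from Lemma 3.4 with the point $y_j$, $x=x_j+101$ and $c=1400$. For a box $\mathcal H$, query with tolerance 1
$$
\Lambda\wedge\inf_{\text{arcs }h\in\mathcal H}\ \inf_{u\le u'}\big[d_F(q|_{[u,u']},h)+\Lambda\big(1-(E(u)\wedge B(u'))\big)\big].
$$

4. *Level.* Let $\mathcal K_\ell$ be the set of the $O(\ell)$ types of level $\ell$ centered within a sufficiently large constant distance of $\tilde h_j(1)$. For $\ell=1,2,\dots$, test
$$
v_\ell=\max_{\kappa\in\mathcal K_\ell}\max_t\ B(t)\wedge M_\kappa(t)
$$
on $(\vartheta_{2\ell},\vartheta_{2\ell+1})$, and keep the first $\ell$ with answer *yes*. Let $\pi\le j$ be the largest index with $\ell_\pi\le\ell$.

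5. *Name.* Put $\theta_i=\vartheta_{2\ell}-(\vartheta_{2\ell}-\vartheta_{2\ell-1})/i$ and $\delta_i=(\theta_{i+1}-\theta_i)/2$. Round $i=1,2,\dots$ uses fresh labels from $\{1,\dots,2^i\}$. For $\kappa\in\mathcal K_\ell$ and a label $w$, let
$$
X_{\kappa,w}(t)=\max_{u\le t}\ P_\pi(u)\wedge M_{\kappa,w}(u)\wedge\langle F(u,t)-10\rangle,
$$
$$
\mathrm{sc}(\kappa,w)=\max_t\ B(t)\wedge M_{\kappa,w}(t)\wedge(1-X_{\kappa,w}(t)).
$$
Reduce the list of pairs $(\kappa,w)$ to one pair by at most $\nu=\lceil\log(2^i|\mathcal K_\ell|)\rceil$ halvings. Each time, query the best score in each half with tolerance $\delta_i/(2\nu)$ and keep the half with the larger answer. Test the remaining score on $(\theta_i,\theta_i+\delta_i)$. On *yes*, keep this pair and end the rounds.

6. *Advance.* Let $y_{j+1}$ be the center of $\kappa$, let $\ell_{j+1}=\ell$, and let
$$
P_{j+1}(t)=\max_{u\le t}\ A_{\pi,12}(u)\wedge\langle3M_{\kappa,w}(u)-1\rangle .
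$$

The new pointer means "the first visit of type $\kappa$ named $w$ after pointer $\pi$". The term $X_{\kappa,w}$ detects an earlier visit with the same name. Referring to pointer $\pi$ rather than pointer $j$ keeps one sensitive pointer from affecting all later ones.

**Privacy.** Since $\ell_\pi\le\ell_{j+1}$, induction shows that $P_j$ and $A_{j,x}$ are $6\ell_j$-stable. So the queries are $O(\ell_j)$-stable in parts 1–3, and $6(\ell_j\vee\ell)$-stable in parts 4–5. This holds for every curve and every sequence of answers, whether or not the pointers are valid. These bounds define the prices.

**Utility.** For the next four lemmas, fix a spline $p$ with $k$ pieces and length $L$ such that $d_\infty(q,p)\le1$. Let $K[s,t]$ count its knots in $[s,t]$. Fix any noise sequence with all $|Z_i|\le1$, so that only the labels are random. Put $t_{-1}=s_0=t_0=0$.

**Lemma 4.1.** *Every pointer is valid. The times can be chosen so that $t_{j+1}\in W_j:=[T_j(x_j-2),T_j(x_j)]$, $s_{j+1}>t_j$, and*

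$$
\operatorname{diam}q([t_j,t_{j+1}])\ge x_j-13\ge87. \tag{4}
$$

*The output is within Fréchet distance $O(1)$ of $q$.*

*Proof.* Pointer 0 is valid. Suppose that pointers $0,\dots,j$ are valid and that the algorithm does not stop. By (3), the tests in parts 1 and 2 give

$$
T_j(x_j)<\infty\quad\text{and}\quad\mathrm{dev}[t_j,T_j(x_j)]\le100, \tag{5}
$$

$$
T_j(x_j+2)=\infty\quad\text{or}\quad\mathrm{dev}[s_j,T_j(x_j+2)]>1. \tag{6}
$$

When $x_j=100$, the bound in (5) comes from the constant arc at $y_j$. Applying (2) to the times $t_j\le T_j(x)\le t$ gives

$$
\|q(t)-q(T_j(x))\|\le x'-x+22+6\,\mathrm{dev}[t_j,t]\qquad\text{for }T_j(x)\le t\le T_j(x'). \tag{7}
$$

In particular, $\operatorname{diam}q(W_j)\le1248$.

The function $B$ vanishes outside $W_j$ and equals 1 at $T_j(x_j-1)$. The function $E$ vanishes outside $[s_j,T_j(13)]$ and equals 1 at $t_j$. By (5), some arc $h^*$ is within 101 of $q|_{[t_j,T_j(x_j-1)]}$. Hence part 3 implements the oracle of Lemma 3.4 for $h^*$, with error at most $1248+101+1$. It follows that $\tilde h_j$ is within $O(1)$ of $q|_{[t_j,t]}$ for every $t\in W_j$. We can therefore fix the constant in part 4 so that $\mathcal K_\ell$ includes all centers within distance 1 of $q(W_j)$.

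The chosen pair has score greater than $\theta_i\ge2/3$. Let $t_{j+1}$ attain this score. Then $t_{j+1}\in W_j$, which gives (4). Also $t_{j+1}\ge t_{\pi+1}\ge T_\pi(13)$ and $M_{\kappa,w}(t_{j+1})>2/3$. So $P_{j+1}=1$ from $t_{j+1}$ on.

Let $s_{j+1}$ be the infimum of the times $u\le t_{j+1}$ with $A_{\pi,12}(u)>0$ and $M_{\kappa,w}(u)>1/3$. Then $P_{j+1}=0$ before $s_{j+1}$. Every such $u$ has $P_\pi(u)=1$. Since $X_{\kappa,w}(t_{j+1})<1/3$, it also has $F(u,t_{j+1})<11$. Thus pointer $j+1$ is valid, and (4) forces $s_{j+1}>t_j$.

Finally, each $\tilde h_j$ is within $O(1)$ of $q|_{[t_j,t_{j+1}]}$, and the connecting segments have length $O(1)$. At the stop we have $T_N(101)=\infty$, so the rest of $q$ stays within 101 of $y_N$. ∎

Part 2 ends because $q$ is bounded. Part 4 ends because, by Lemma 3.2, $v_\ell=1$ for large $\ell$. We next bound the number $D_j$ of rounds in part 5. Put $K_j=1+K[t_{\pi-1},t_{j+1}]$, where $\pi$ is the index chosen in step $j$.

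**Lemma 4.2.** *Part 5 ends almost surely, and $D_j\le1+(Y_j\vee2\log K_j)$. Here $Y_j$ is a random variable with $\Pr[Y_j\ge i]\le4\cdot2^{-i/2}$, conditionally on the labels of earlier steps.*

*Proof.* Condition on those labels. Let $t_i^*$ be the earliest time at which $B\wedge M_\kappa\ge\theta_{i+1}$ for some $\kappa\in\mathcal K_\ell$. It exists because $v_\ell>\vartheta_{2\ell}$. Fix such a $\kappa$, and a time $u^*$ attaining the maximum in $M_\kappa(t_i^*)$. Then $u^*$ lies in a visit, and $F(u^*,t_i^*)<10$. None of these choices depends on the labels of step $j$.

Say that round $i$ has a *collision* if the label $w$ of this visit is shared by another visit of type $\kappa$ inside $[t_{\pi-1},t_i^*]$. By Lemma 3.2, this has probability at most $2^{-i}K_i^*$, where $K_i^*=1+K[t_{\pi-1},t_i^*]$.

Suppose $X_{\kappa,w}(t_i^*)>0$. Then some $u\in[s_\pi,t_i^*]$ has $F(u,t_i^*)>10$ and $M_{\kappa,w}(u)>0$. So $u$ lies in a component $I$ of $\{f<10\}$ that contains a visit labelled $w$. This component contains neither $t_i^*$ nor $u^*$. If $\pi\ge1$, it does not contain $t_{\pi-1}$ either, since otherwise $\operatorname{diam}q([t_{\pi-1},t_\pi])\le20+22$, contradicting (4). Hence there is a collision.

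Without a collision, therefore, $\mathrm{sc}(\kappa,w)\ge\theta_{i+1}$. The halvings lose at most $\delta_i$ in total, so the test says *yes*. Since $K_i^*=O(k)$, the rounds end almost surely.

Let $Y_j$ be the largest $i$ that has a collision although $K_i^*\le2^{i/2}$, or 0 if there is none. A union bound gives its tail. If $D_j\ge2$, then round $D_j-1$ had a collision. Moreover $t_{j+1}\ge t^*_{D_j-1}$, because the final score exceeds $\theta_{D_j}$. So either $D_j-1\le Y_j$, or $2^{(D_j-1)/2}<K^*_{D_j-1}\le K_j$. ∎

**Lemma 4.3.** *We have $N=O(k)$, $\ \sum_jx_j\le L+O(k)$, $\ \sum_j2^{\ell_j}=O(k)$ and $\ \sum_jK_j/\ell_{j+1}^2=O(k)$.*

*Proof.* Suppose that pointer $j+2$ exists and $(t_{j-1},t_{j+2})$ contains no knot. Then $\mathrm{dev}[s_j,t_{j+2}]\le1$, so (6) gives $T_j(x_j+2)>t_{j+2}$. By (7), $q([t_{j+1},t_{j+2}])$ lies within 32 of $q(T_j(x_j-2))$, contradicting (4). So every three steps pass a knot, and $N=O(k)$.

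By (4), the length of $p$ on $[t_j,t_{j+1}]$ is at least $x_j-15$. This gives the second bound.

If $\ell=\ell_{j+1}\ge2$, then $B(t_{j+1})>\vartheta_{2\ell-1}>v_{\ell-1}$. Hence $M_\kappa(t_{j+1})<1$ for all $\kappa\in\mathcal K_{\ell-1}$. By Lemma 3.2, there are $2^{\ell-1}-1$ knots in an interval around $t_{j+1}$ whose image has diameter at most 18. By (4), this interval lies in $[t_j,t_{j+2}]$, where $t_{N+1}:=1$. These intervals have bounded overlap, which gives the third bound.

Finally, fix $\ell$. If steps $j<j'$ both choose level $\ell$, then step $j'$ has $\pi\ge j+1$. So the intervals $[t_{\pi-1},t_{j+1}]$ of the steps with level $\ell$ have bounded overlap, and their $K_j$ sum to $O(k)$. Divide by $\ell^2$ and sum over $\ell$. ∎

**Lemma 4.4.** *The expected total price is $O(k\log(2+L/k))$.*

*Proof.* Let $\lambda_j=\ell_j\vee\ell_{j+1}$. Every query of step $j$ is $O(\lambda_j)$-stable.

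- Parts 1–3 ask $O(\log x_j)$ queries of constant tolerance.
- Part 4 asks at most $\lambda_j$ queries of tolerance $\Omega(\lambda_j^{-2})$.
- Round $i$ of part 5 asks $O(\lambda_ji)$ queries of tolerance $\Omega((\lambda_ji)^{-3})$.

So step $j$ has price $O(\lambda_j^4\log x_j+(\lambda_jD_j)^{17})$. The start and the last test add $O(\ell_N^4)$.

Put $\bar x=2+L/k$. Using $\log u\le2\sqrt u$, the bound $\log^{17}K=O(\sqrt K)$ and Lemma 4.2, we get

$$
\lambda_j^4\log x_j\le\lambda_j^4\log\bar x+\lambda_j^8+x_j/\bar x,\qquad
(\lambda_jD_j)^{17}=O\big(\lambda_j^{36}+Y_j^{34}+K_j/\ell_{j+1}^2\big).
$$

By Lemma 4.3, $\sum_j\lambda_j^{36}$, $\sum_jx_j/\bar x$ and $\sum_jK_j/\ell_{j+1}^2$ are all $O(k)$. There are always $O(k)$ steps, so Lemma 4.2 gives $\mathbb E\sum_jY_j^{34}=O(k)$. ∎

Define $\mathrm{Trace}(q;r,Q)$ as follows. Run Algorithm 1 on $q/r$ with the noise of Lemma 3.3, and multiply the output by $r$. If the next query would take the total price above $Q$, stop and output the zero curve.

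**Theorem 4.5.** *There is a constant $C_0\ge1$ such that $\mathrm{Trace}(\cdot\,;r,Q)$ is $(C_0Q/r)$-GP and $(C_0Q/r^2)$-CGP with respect to $d_F$. If $p$ has $k$ pieces and length $L$, $d_F(q,p)<r$ and $Q\ge C_0k\log(2+L/(kr))$, then the error is at most $C_0r$ with probability at least $0.98$.*

*Proof.* Lemma 3.3 gives privacy with respect to $d_\infty$. An increasing homeomorphism $\phi$ carries the visits of $q'\circ\phi$ to those of $q'$. With corresponding labels, every query has the same value on both curves. So they have the same output distribution, and taking the infimum over $\phi$ gives privacy with respect to $d_F$.

For utility, retime $p$ so that $d_\infty(q/r,p/r)\le1$. Condition on a value of $Z$ with $\|Z\|_\infty\le1$, and extend it by zeros. By Lemma 4.4 and Markov's inequality, the uncapped algorithm has price at most $Q$ with probability at least $0.99$. Lemma 4.1 then bounds the error. ∎

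### 4.2 Privately selecting the scale

The function $\mathrm{opt}$ is 1-Lipschitz for $d_F$ and is at least $r_0$, so it can be estimated directly.

**Algorithm 2.** For $i=1,2,\dots$, with $b_i=8i^2r_0$:

1. Put $\hat r=r_0\vee(\mathrm{opt}(q)+5b_i+\mathrm{Lap}(b_i))$.
2. Put $r=16C_0^2i^2\hat r$, $Q=\lceil C_0(\hat r/r_0)^\omega\rceil$ and $\tilde q=\mathrm{Trace}(q;r,Q)$.
3. If $d_F(q,\tilde q)+\mathrm{Lap}(b_i)\le C_0r+5b_i$, return $\tilde q$.

**Utility.** With probability at least $0.99$ we have $\hat r>\mathrm{opt}(q)$. Then some spline satisfies $d_F(q,p)+\mathrm{pen}(p)<\hat r$, and by (1) Theorem 4.5 applies. So each iteration returns with probability at least $0.9$, independently of the earlier ones.

If iteration $i$ returns, the error is at most $C_0r+5b_i+|\mathrm{Lap}(b_i)|$. This quantity has mean $O(i^4\,\mathrm{opt}(q))$. The expected error is therefore $\sum_i10^{1-i}\,O(i^4\,\mathrm{opt}(q))=O(\mathrm{opt}(q))$.

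**Privacy.** Each line of iteration $i$ uses at most a $1/(8i^2)$ fraction of the budget $r_0^{-\omega}$, and $\sum_i3/(8i^2)<1$. So every finite truncation of the algorithm is private. The algorithm halts almost surely on every input, and lower semicontinuity extends the guarantee to it. This proves Theorem 1.1. ∎

## 5 Optimality

*Proof of Theorem 1.2.* Let $r=c\,\mathrm{pen}(p)$ for a small constant $c$, and let $s=2^{-12}r$. Split $p$ into $k'$ arcs of lengths $L_i\le L/k$, where $k\le k'=O(k)$. Let $\sigma_i\in\{\pm1\}^n$ give the directions in which the coordinates of arc $i$ move.

Independently on each arc, choose a point $z_i$ uniformly by length and a number $\xi_i$ uniformly in $[r,2r]$. Insert a spike from $z_i$ to $v_i=z_i+\xi_i\sigma_{i,1}e_1$ and back. The resulting spline $p'$ has $4k'$ arcs, length at most $L+4k'r$, and $d_F(p,p')\le2r$. For small $c$ it meets the size and distance conditions of the theorem, and these give $\mathrm{pen}(p')=O(\mathrm{pen}(p))$.

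Fix one outcome $p''$ and suppose $d_F(p',p'')<s$. Consider the part of spike $i$ within $3s$ of its tip. It is matched to a part of $p''$ on which the first coordinate is not monotone. That part contains a knot, located within $4s$ of $v_i$. These knots are distinct and in order, so there are at most $2^{4k'}$ possibilities for them.

The variable $\sigma_i\cdot v_i=\sigma_i\cdot z_i+\xi_i$ has density at most $2/(r+L_i)$. So $v_i$ is within $4s$ of a given point with probability at most $16s/(r+L_i)$. By concavity of $\log(1+x)$ and $L_i\le L/k$,

$$
\Pr[d_F(p',p'')<s]\le\prod_i\frac{256s}{r+L_i}\le2^{-H},\qquad H:=4k+k\log\Big(1+\frac L{kr}\Big).
$$

We can therefore choose greedily at least $2^H$ outcomes at pairwise distance at least $s$. The open balls of radius $s/2$ around them are disjoint. So one of these balls, say $\mathcal B$ around $p'$, has $\Pr[M(p)\in\mathcal B]\le2^{-H}$. Time $p'$ so that $d_\infty(p,p')\le3r$.

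Put $y=L/(k^{1+1/\omega}r_0)$. Privacy gives

$$
\mathrm{KL}(M(p')\|M(p))\le(3r/r_0)^\omega\le9ck\log(2+y).
$$

On the other hand, $H\ge k\log(2+y/\log(2+y))=\Omega(k\log(2+y))$. So for small $c$ the divergence is at most $H/4$ bits. Data processing gives $H\Pr[M(p')\in\mathcal B]-1\le H/4$. Since $H\ge4$, the error on $p'$ is at least $s/2$ with probability at least $1/2$. ∎

*Proof of Corollary 1.3.* Let $k\ge1$ be the largest integer with $k^{1+1/\omega}r_0\le L$. The claimed rate is $\Theta(k^{1/\omega}r_0)$. For the upper bound, apply Theorem 1.1 with an inscribed polygon whose $k+1$ vertices are equally spaced by length. It is within $L/k$ of the curve. For the lower bound, apply Theorem 1.2 to a constant curve regarded as having $k$ pieces. ∎

## 6 Concluding Remarks

For fixed dimension and degree, we have determined the error of curve privatization under the Fréchet distance up to a constant factor, including its logarithmic dependence on length. When approximate timing should be kept, Theorem 1.1 can be applied to the graph $t\mapsto(vt,q(t))$, where $v$ converts time to distance.

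The results concern error only. The constants are large, and we prove no bound on running time. We have not treated the optimal dependence on $n$ and $m$, or the Hausdorff distance, which is also proposed in [LSY26].

## A Deferred Proofs

### A.1 Noise for stable queries

*Proof of Lemma 3.3.* For $j\ge0$ put $c_j=1-2^{-j}$. Let $\Delta_j(z)$ be the $\ell_{4/3}$ norm of the vector of excesses $(|z_i|-c_j)\vee0$. Let $Z$ have density proportional to $e^{-V}$, where

$$
V=\lambda\sum_{j\ge0}2^{-j}\Delta_j,\qquad\lambda=1792\,Q^{1/4}.
$$

The function $V$ depends only on the $|z_i|$ and is nondecreasing in each. It is $2\lambda$-Lipschitz for $\ell_{4/3}$, so $\|\nabla V\|_4\le2\lambda$ almost everywhere.

*Accuracy.* Let $N_j=\#\{i:|Z_i|>c_j\}$ and $Q_j=256^{-j}Q$, so that $N_0\le Q_0$. Condition on the set of these $N_j$ coordinates, their signs, the direction of their excess vector, and all other coordinates. The density of $\lambda2^{-j}\Delta_j$ is then $x^{N_j-1}e^{-x}$ times a nonincreasing function. So this variable is stochastically dominated by a $\mathrm{Gamma}(N_j)$ variable.

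If $1\le N_j\le Q_j$, it exceeds $14Q_j$ with probability at most $2^{N_j}e^{-7Q_j}\le e^{-6Q_j}$. When it does not,

$$
N_{j+1}\le(2^{j+1}\Delta_j)^{4/3}\le(28\cdot4^jQ_j/\lambda)^{4/3}=Q_{j+1}.
$$

Hence, except with probability $\sum_{j:Q_j\ge1}e^{-6Q_j}<0.01$, some $N_j$ is zero and $\|Z\|_\infty\le1$.

*Privacy.* Fix curves with $d_\infty(q,q')=\eta$. By joint convexity, we may fix their coupled labels. Every query has price at least 1, so we may pad with identically zero queries to have exactly $Q$. The values $G_i,G_i'$ and the tolerance $\tau_i$ are functions of the earlier answers $a_{<i}$.

Put $v_i=(G_i'-G_i)/\tau_i$. The price bound gives $\|v\|_4\le Q^{1/4}\eta$. For $s\in[0,1]$, answering with $G_i+s(G_i'-G_i)+\tau_iZ_i$ produces the density

$$
p_s(a)\propto e^{-V(z^s)}\prod_i\tau_i^{-1},\qquad z_i^s=(a_i-G_i)/\tau_i-sv_i,
$$

with a normalizing constant independent of $s$. Therefore

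$$
|\ln(p_1/p_0)|\le2\lambda\|v\|_{4/3}\le2\lambda Q^{1/2}\|v\|_4=O(Q\eta),
$$

which is the GP bound.

For CGP, consider $R_s=\partial_s\ln p_s=\sum_iv_i\,\partial_iV(z^s)$, which exists for almost every $(s,a)$. Under $p_s$, the vector $z^s$ is distributed as $Z$, and $v_i$ is a function of its first $i-1$ coordinates. Given the absolute values of all coordinates, their signs are independent and uniform. So $R_s$ is a sum of random signs with predictable coefficients, whose squares total at most

$$
\|v\|_4^2\,\|\nabla V\|_4^2\le\sigma^2:=4\lambda^2Q^{1/2}\eta^2=O(Q\eta^2).
$$

The exponential supermartingale gives $\mathbb E_{p_s}e^{tR_s}\le e^{t^2\sigma^2/2}$ for all real $t$.

Let $\nu$ be the probability density proportional to $p_1^\alpha p_0^{1-\alpha}$, and put $h(s)=\mathrm{KL}(\nu\|p_s)$. The variational inequality $t\,\mathbb E_\nu R_s\le h(s)+\ln\mathbb E_{p_s}e^{tR_s}$ gives $|h'(s)|=|\mathbb E_\nu R_s|\le\sigma\sqrt{2h(s)}$ almost everywhere. Thus $\sqrt{h(0)}\le\sqrt{h(1)}+\sigma/\sqrt2$, and

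$$
D_\alpha(p_1\|p_0)=h(0)-\frac\alpha{\alpha-1}h(1)\le\max_x\Big[\Big(x+\frac\sigma{\sqrt2}\Big)^2-\frac{\alpha x^2}{\alpha-1}\Big]=\frac{\alpha\sigma^2}2.\qquad∎
$$

### A.2 Searching for an arc

*Proof of Lemma 3.4.* For an arc $h$, let $h[\xi]$ be its point at distance $\xi$ from $h(0)$, or $h(1)$ if $\xi$ exceeds its length. Put $\psi(h,h^*)=\sup_{\xi\ge0}\|h[\xi]-h^*[\xi]\|$. Then

$$
d_F\le\psi\le3d_F,
$$

because a matching of width $\delta$ pairs points whose distances from the two starts differ by at most $2\delta$.

Being an arc is a semialgebraic condition on the coefficients, and $\psi$ is a semialgebraic function. Consider the values taken by one coefficient among the arcs in a box that satisfy $\psi(h,h^*)\le3\beta$. By the Tarski–Seidenberg theorem, this set is described by a fixed finite list of polynomial sign conditions, with the box, $h^*$ and $\beta$ as parameters. So it is a union of at most $c_0$ intervals, where $c_0$ depends only on $n$ and $m$.

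Write $\varphi(\mathcal H)$ for the infimum in the lemma. Start with a box of side $O(x)$ that contains $h^*$, so that $\varphi=0$. We shrink its $n(m+1)$ sides one at a time to length at most 1.

Suppose $\varphi\le\beta_0$ when we begin a side. Put $\beta=\beta_0+2cc_0+1$, and let $U$ be the union of intervals above for the current box and this coefficient. Assume $\Lambda>3\beta+2c$. Repeat the following until the side has length at most 1.

- Query the slice through the midpoint of the side. If the answer is at most $3\beta+c$, replace the box by this slice, which has $\varphi\le3\beta+2c$.
- Otherwise the slice has $\varphi>3\beta$, so the midpoint is not in $U$. Query both halves and keep the one with the smaller answer.

As long as $\varphi<\beta$, a halving raises $\varphi$ by at most $2c$. It raises $\varphi$ only if the discarded half has $\varphi<\beta$. In that case the discarded half meets an interval of $U$. This interval avoids the midpoint, so it misses the kept half. There are therefore at most $c_0$ increases, and $\varphi<\beta$ holds throughout the halvings.

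Each side thus takes $O(\log x)$ calls and ends with $\varphi\le3\beta+2c$. The resulting $n(m+1)$ bounds are constants that do not depend on $\Lambda$, and we choose $\Lambda$ larger than all of them. The final box has sides at most 1 and contains an arc within $O(1)$ of $h^*$. Any polynomial curve in it serves as $\tilde h$. ∎
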